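# Limits to the estimation of excess probabilities beyond elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)$ be a random vector in $\mathbb R\times\mathbb R^{d-1}$ whose density is a function of the gauge of an unknown convex body. Assume that the centre is known and that the radial law is of Von Mises type, with finite Fisher information for scale. Abdous, Fougères, Ghoudi and Soulier estimated $\theta(x,y)=P(Y\le y\mid X>x)$ for large $x$ in elliptical models, and suggested an extension to such densities. We determine how large $x$ can then be. Let $K$ be the ratio of the radial level to the auxiliary function, and let $w$ measure the base of the cap of relative height $1/K$ of the body. The local minimax risk tends to zero if and only if $nw/K^2\to\infty$. For Weibull-type tails with second order index below $-1$, one estimator reaches this threshold without knowing the body or the radial law. For these tails in the plane, conditioning on an event of probability $p$ is possible exactly when $\log(1/p)=o(n)$ if the level curves are known to be ellipses. If they are only known to be convex, the condition becomes $o(n^{2/5})$ at a smooth point of positive curvature and $o(n^{1/3})$ at a vertex of a polygon.

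## 1. Introduction

Suppose that a market return $X$ takes a value far larger than any in the record. The effect on other returns $Y$ is described by the conditional excess probability $\theta(x,y)=P(Y\le y\mid X>x)$. No observation falls in the conditioning event, so any estimate rests on a model. One would like to know how remote an event a given model can reach from $n$ observations.

For bivariate elliptical vectors with a rapidly varying radial component, $\theta(x,\cdot)$ is approximately Gaussian. Abdous *et al.* [1] obtained a second order version of this approximation and built estimators on it; see also Hashorva [13]. Balkema and Embrechts [3] showed that the Gaussian limit persists when the ellipses are replaced by the dilates of a smooth, positively curved convex body. For this reason, Section 6 of [1] suggests that the methods could serve outside the elliptical family.

Several steps have since been taken in that direction. Fougères and Soulier [8] and Hashorva [14] obtained conditional limits for vectors with a polar representation. Fougères and Soulier [9] estimated such limits at intermediate thresholds, and extrapolated them when the limit law is known and the tail is of Weibull type. The link between the level sets of a homothetic density and its angular law is used in geometric extremes by Papastathopoulos *et al.* [16]. Xu and Samworth [19] estimated log-concave homothetic densities in Hellinger distance, a loss which does not see remote events. To our knowledge, none of these works gives a lower bound for the estimation of $\theta$, or the range of $x$ in which it is possible.

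The aim of this paper is to find that range for every convex body and every dimension. It is governed by a single cap of the body, and no logarithmic factor separates the lower and upper thresholds. In particular, the Gaussian approximation extends further than the possibility of using it. Consider the plane and a Weibull-type radial law satisfying the assumptions below. Once $\log(1/p)$ is of larger order than $n^{2/5}$, every estimator fails on a generic smooth body. It does no better there than the constant $1/2$, along a subsequence of sample sizes.

Several ideas are borrowed. Measuring the difficulty at each convex object by its hardest alternative follows Cai and Low [5]. The exponent for smooth bodies reflects the classical rate of mode estimation (Has'minskii [15], Tsybakov [17]), and Theorem 2 uses the perturbation familiar from that problem. Weighting by a high power of a density estimate goes back to Grenander [11]; see also Hall [12]. Falling factorials are a standard way to estimate such powers without bias, as in Acharya *et al.* [2].

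Section 2 contains the lower bounds and some examples. The estimator and the matching upper bounds are given in Section 3. Section 4 lists what remains open, and the proofs are in the Appendix.

## 2. Lower bounds

Let $d\ge2$ and $q=d-1$. Fix $M>1$, and let $\mathcal D_M$ be the class of compact convex sets $D\subset\mathbb R^d$ with $B(0,1/M)\subset D\subset B(0,M)$. Write $|D|$ for the volume and $\|z\|_D=\inf\{r>0:z\in rD\}$ for the gauge. Under $P_D$, the vector $Z=(X,Y)$ has density
$$g(\|z\|_D)/|D|.$$
The radial component $R=\|Z\|_D$ is independent of the direction of $Z$. Its distribution function $H$ has density $d\,r^{d-1}g(r)$. Elliptical laws correspond to centred ellipsoids.

**Assumption 1.** *$H$ is a Von Mises distribution function: $\psi=\bar H/H'$ is ultimately positive and continuously differentiable, and $\psi'(r)\to0$ as $r\to\infty$.*

Here $\bar H=1-H$. Set $k(r)=r/\psi(r)$, which tends to infinity. Assumption 1 is in force throughout. The next two are used only where stated.

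**Assumption 2.** *The square root of the density of $\log R$ is absolutely continuous, with a square integrable derivative.*

**Assumption 3.** *$k(r)=c_Hr^\beta\{1+O(r^{\eta\beta})\}$ for some $c_H,\beta>0$ and $\eta\in[-2,0)$.*

Assumption 2 says that the Fisher information for scale is finite. Assumption 3 is the Weibull-type condition (17) of [1], with a bound in place of a regularly varying remainder.

Define $\gamma(t)=\|(1,t)\|_D$ for $t\in\mathbb R^q$, and $\gamma_0=\min\gamma$. Then $1/\gamma_0$ is the largest first coordinate of a point of $D$, and $X>x$ forces $R>x\gamma_0$. The quantities that matter are
$$K=k(x\gamma_0),\qquad w=\big|\{t:\gamma(t)\le(1+1/K)\gamma_0\}\big|,\qquad \varepsilon_n=\frac{K}{\sqrt{nw}}.\tag{1}$$
Up to bounded factors, $w$ is the $q$-dimensional volume of the section of $D$ at abscissa $\{(1+1/K)\gamma_0\}^{-1}$. In the plane it is the length of a chord.

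Inequalities between vectors are read coordinatewise. The risk of an estimator based on $n$ independent observations is
$$\mathcal R_n(\hat\theta,D)=E_D\|\hat\theta-\theta_D\|,\qquad \|\hat\theta-\theta_D\|=\sup_y|\hat\theta(x,y)-\theta_D(x,y)|.$$
The constant estimator $1/2$ has risk $1/2$. Unless otherwise indicated, the positive constants $c,C,x_0$, and those implied by $\asymp$, depend only on $d$, $M$ and $H$.

### 2.1. Main results

In the lower bounds, the estimator is allowed to know $H$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(i) *For all $n$, $x\ge x_0$ and $D\in\mathcal D_M$, there is a convex body $D'$ with $(1+1/K)^{-1}D\subset D'\subset D$ such that*
$$\inf_{\hat\theta}\max\{\mathcal R_n(\hat\theta,D),\mathcal R_n(\hat\theta,D')\}\ge c\min(1,\varepsilon_n).$$

(ii) *For each $\tau>0$ there is $L=L(\tau,d,M,H)$ with the following property. If $D\in\mathcal D_M$, $x\ge L$ and $\varepsilon_n\ge L$, there are convex bodies $D_\pm$ with $(1+L/K)^{-1}D\subset D_\pm\subset D$ such that*
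$$\inf_{\hat\theta}\max_\pm\mathcal R_n(\hat\theta,D_\pm)\ge 1/2-\tau.$$

These alternatives depend on $n$ and need not be smooth. The next result shows that failure also occurs at fixed laws for which the Gaussian limit holds. Following [3], call a convex body *rotund* if the square of its gauge is $C^2$ away from the origin, with positive definite Hessian. Through their gauges, the rotund bodies form an open subset of $C^2(S^{d-1})$, and we give them this topology.

**Theorem 2.** *Let Assumptions 1–3 hold, let $x=x_n\to\infty$, and suppose that $k(x_n)/n^{2/(d+3)}\to\infty$. For any sequence of estimators, the rotund bodies $D$ such that*
$$\limsup_{n\to\infty}\mathcal R_n(\hat\theta_n,D)\ge1/2$$
*form a residual set. In particular, there are such bodies arbitrarily close to every centred ellipsoid.*

### 2.2. Remarks and examples

Define the local minimax risk
$$\mathcal R_n^*(D,x)=\inf_{\hat\theta}\ \sup\big\{\mathcal R_n(\hat\theta,D'):D'\text{ a convex body},\ (1+1/K)^{-1}D\subset D'\subset D\big\}.$$
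Corollary 1 below shows that it tends to zero exactly when $\varepsilon_n\to0$. Under Assumption 3, the probability $p=P_D(X>x)$ satisfies $K\sim\beta\log(1/p)$; see the proof of Lemma 1. This gives Table 1.

**Table 1.** For fixed $D$ and $x_n\to\infty$, under Assumptions 1–3, $\mathcal R_n^*\to0$ if and only if $\log(1/p)$ is of smaller order than the horizon.

| Body | Order of $w$ | Horizon | Case $d=2$ |
|---|---|---|---|
| Polytope, abscissa maximal on a facet | $1$ | $n^{1/2}$ | $n^{1/2}$ |
| Rotund | $K^{-(d-1)/2}$ | $n^{2/(d+3)}$ | $n^{2/5}$ |
| $\ell_s$ ball, $1\le s<\infty$ | $K^{-(d-1)/s}$ | $n^{s/(2s+d-1)}$ | $n^{s/(2s+1)}$ |
| Polytope, abscissa maximal at one vertex only | $K^{-(d-1)}$ | $n^{1/(d+1)}$ | $n^{1/3}$ |

**Remark 1.** One always has $cK^{-q}\le w\le C$, so the first and last rows are the extreme cases. An ellipsoid belongs to the second row unless it is known to be an ellipsoid. With that knowledge, the horizon is $n$ when $\eta<-1$ (Proposition 2).

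**Remark 2.** The radial laws of the bivariate Normal, Kotz and logistic models of [1] satisfy Assumptions 1–3 with $\eta=-2$. The lognormal law satisfies Assumptions 1 and 2. In all four cases $rk'(r)/k(r)$ is ultimately bounded.

**Remark 3.** The Gaussian simulations of [1] use $n=500$ and $p=10^{-5}$, so that $K\approx18$. Then $\varepsilon_n\approx1.1$ for correlation $0.5$, and $\varepsilon_n\approx1.5$ for correlation $0.9$. Our constants are not explicit, so this is only an indication that the threshold matters at ordinary sample sizes.

## 3. Statistical procedure

For a general convex body, no limit law is available to plug estimates into. We use an approximation which needs none. On $\{X>0\}$, let $T=Y/X$ be the *slope*. A change of variables gives
$$P_D(X>0,\ T\in\mathrm dt)=f(t)\,\mathrm dt,\qquad f=\frac{\gamma^{-d}}{d\,|D|},\qquad X=\frac R{\gamma(T)}.\tag{2}$$
Let $\pi_\kappa$ be the probability law with density proportional to $f^{1+\kappa/d}$. Let $F_\kappa(t,z)=P(te^{S/\kappa}\le z)$, where $S$ is standard exponential. Finally, set
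$$\bar G(s)=\frac{\bar H(x\gamma_0e^{s/K})}{\bar H(x\gamma_0)},\qquad \chi=\sup_{s\ge0}\,(1+s)^d\,|\bar G(s)-e^{-s}|.$$
The quantity $\chi$ is the counterpart, on a logarithmic scale, of the rate $\chi(x)$ in [1].

**Lemma 1.** *For $D\in\mathcal D_M$, $x\ge x_0$ and $K/2\le\kappa\le2K$,*
$$\sup_y\Big|\theta_D(x,y)-\int F_\kappa(t,y/x)\,\pi_\kappa(\mathrm dt)\Big|\le C(\chi+|\kappa/K-1|).$$
*Moreover, $\chi\to0$ as $x\to\infty$, uniformly in $D$. If $rk'(r)/k(r)$ is ultimately bounded, then $\chi\le C/K$.*

The task is therefore to estimate a very high power of the density of the slopes.

### 3.1. Definition of the estimator

Take three disjoint subsamples of size $N=\lfloor n/3\rfloor$, and let $\Omega=B(0,2M^2)\subset\mathbb R^q$. Only observations with $X_i>0$ have a slope.

*Step 1: the exponent.* Compute a positive estimate $\hat K$ of $K$ from the first subsample. One choice is given in Section 3.2. Set
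$$\kappa=d\lceil\hat K/d\rceil,\qquad m=1+\kappa/d,\qquad v=\kappa^2/N.$$

*Step 2: the shape of the cells.* Let $N\mu_N(B)$ be the number of slopes of the second subsample in $B$. Let $\mathcal B$ be the class of parallelepipeds in $\Omega$ with rational vertices and volume at least $v$. Choose $\hat B\in\mathcal B$ which maximizes, within a factor $2$,
$$|B|\,\{\mu_N(B)/|B|\}^\kappa.\tag{3}$$
Shrink $\hat B$ homothetically to volume $v$. Tile $\mathbb R^q$ by translates $B_j$ of the result, with centres $t_j$. When $d=2$, the cells are simply intervals of length $v$, and no maximization is needed.

*Step 3: the weights.* Draw an independent Poisson variable $N'$ with mean $N/2$. Let $N_j$ count the slopes in $B_j$ among the first $\min(N',N)$ observations of the third subsample. Define
$$\omega_j=N_j(N_j-1)\cdots(N_j-m+1),\qquad \hat\theta_n(x,y)=\frac{\sum_j\omega_jF_\kappa(t_j,y/x)}{\sum_j\omega_j}.\tag{4}$$

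If a step is undefined, put $\hat\theta_n=1/2$. Averaging over $N'$ removes the randomization and does not increase the risk.

### 3.2. Estimation error and approximation error

**Theorem 3.** *Under Assumption 1, for all $n\ge3$, $x\ge x_0$ and $D\in\mathcal D_M$,*
$$\mathcal R_n(\hat\theta_n,D)\le C\Big\{\varepsilon_n+\varepsilon_n^{2/(d-1)}+\chi+\frac1K+E_D\min\big(1,|\hat K/K-1|\big)\Big\}.$$

The last three terms have counterparts in the elliptical theory of [1]. They come from the tail approximation and from the estimation of the auxiliary function. The first two are the price of the unknown shape.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $D\in\mathcal D_M$.*

(i) *If $x_n\to\infty$, then $\mathcal R_n^*(D,x_n)\to0$ if and only if $nw/K^2\to\infty$.*

(ii) *If $d\le3$ and $rk'(r)/k(r)$ is ultimately bounded, then $\mathcal R_n^*(D,x)\asymp\min(1,\varepsilon_n)$ whenever $x\ge x_0$ and $K\ge n^{1/4}$.*

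It remains to estimate $K$ when $H$ is unknown. The radii are not observed, but they are almost proportional to the $X_i$ in a thin cone around the modal slope.

Partition $\mathbb R^q$ into cubes of volume $N^{-1/2}$. Among those meeting $\Omega$, select one containing the most slopes of the first subsample, say $n_0$ of them. Let $\hat Q(s)$ be the logarithm of the $\lceil n_0e^{-s}\rceil$-th largest of the corresponding $X_i$. Let $\log\hat K$ be the affine function of $\log x$ whose graph passes through the two points
$$\Big(\frac{\hat Q(s+1)+\hat Q(s)}2,\ -\log\{\hat Q(s+1)-\hat Q(s)\}\Big),\qquad s=\tfrac18\log N,\ \ \tfrac14\log N.\tag{5}$$
Put $\hat K=1$ if this is undefined.

**Proposition 1.** *Let Assumptions 1 and 3 hold, and let $D\in\mathcal D_M$. With probability at least $1-C/n$, for all $x\ge x_0$,*
$$|\log(\hat K/K)|\le C(\log n)^\eta\{1+|\log(K/\log n)|\}+CK^\eta.$$

If $\varepsilon_n\to0$, then $K\le\sqrt n$ ultimately. The first term of this bound is then $O((\log n)^{1+\eta})$, and Theorem 3 gives the following.

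**Corollary 2.** *Let Assumptions 1 and 3 hold with $\eta<-1$. The estimator defined by (4) and (5), which depends on the model only through $M$, satisfies $\mathcal R_n(\hat\theta_n,D_n)\to0$ for all sequences $D_n\in\mathcal D_M$ and $x_n\to\infty$ such that $nw/K^2\to\infty$.*

In particular, when $\eta<-1$ this estimator is consistent at every rotund body in $\mathcal D_M$ if $k(x_n)=o(n^{2/(d+3)})$. The exponent in Theorem 2 is therefore sharp.

### 3.3. Comparison with the elliptical case

**Proposition 2.** *Let Assumptions 1–3 hold with $\eta<-1$, and let $x_n\to\infty$. The minimax risk over the centred ellipsoids in $\mathcal D_M$ tends to zero if and only if $k(x_n)=o(n)$. In that range, knowledge of $H$ is not needed.*

The estimator used in the proof is the first order Gaussian estimator of [1], with the auxiliary function estimated by (5).

## 4. Concluding remarks

Under the assumptions of Proposition 2, elliptical and rotund models share a Gaussian limit, but their horizons are $n$ and $n^{2/(d+3)}$. In an elliptical model, every observation carries information on the direction of the extreme events. In the convex model, this direction must be learnt from the fraction of order $w$ of the observations which point at the cap.

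The lower bounds carry over to every larger model, such as those of [3] in which the level sets are only asymptotically homothetic. The upper bounds use exact homothety and a known centre. We have determined the order of the local minimax risk only in the setting of Corollary 1(ii); elsewhere we have determined the threshold of consistency. The condition $\eta<-1$ for an unknown radial law excludes the Gaussian generator when $d\ge3$. We have not studied the computation of (3) for $d\ge3$, or the finite sample behaviour of (4).

## Appendix

We first collect some facts. Let $K/2\le\kappa\le2K$, with $\kappa=K$ unless otherwise stated. Put
$$V=\kappa(\gamma/\gamma_0-1),\qquad J_s=\{V\le s\},$$
and let $t^*$ minimize $\gamma$. Since $V$ is convex and $V(t^*)=0$,
$$J_s-t^*\subset(s/s')(J_{s'}-t^*),\qquad s\ge s'>0.\tag{6}$$
Consequently,
$$|J_1|\asymp w,\qquad |J_s|\le C(1+s)^qw,\qquad\int(1+V)^{-d}\,\mathrm dt\le Cw.\tag{7}$$
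The function $\gamma$ is $M$-Lipschitz, $\gamma(t)\ge|t|/M$, and $1/M\le\gamma_0\le M$. Hence $f_0=\max f\asymp1$, and
$$B\big(t^*,s/(M^2\kappa)\big)\subset J_s\subset\Omega,\qquad 0<s\le\kappa.\tag{8}$$
If $A$ and $A'$ are distribution functions of finite nonzero measures, then
$$\|A/A(\infty)-A'/A'(\infty)\|\le2\|A-A'\|/A'(\infty).\tag{9}$$

**Proof of Lemma 1.** Let $\alpha(u)=1/k(e^u)$. Then $\alpha'(u)=\psi'(e^u)-\alpha(u)\to0$. With $u=\log(x\gamma_0)$, the hazard rate of $G=1-\bar G$ is
$$\frac{G'(s)}{\bar G(s)}=\frac{\alpha(u)}{\alpha(u+s\alpha(u))}.$$
It tends to $1$ locally uniformly in $s$, and it is at least $\{1+s/(d+1)\}^{-1}$ for large $x$. Thus $\bar G(s)\le C(1+s)^{-d-1}$, and $\chi\to0$.

The derivative of $\log G'$ is $-\{1+\alpha'(u+s\alpha(u))\}$ times the hazard rate. So $G'$ is decreasing for large $x$, which gives the following fact for later use:
$$\sup_{s\ge0}|G'(s)-e^{-s}|\to0.\tag{10}$$

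If $rk'/k$ is ultimately bounded, the hazard rate is $e^{O(s/K)}$. Then $|\bar G(s)-e^{-s}|\le Cs^2e^{-cs}/K$ for $s\le K$. Together with the bound on $\bar G$ for $s>K$, this gives $\chi\le C/K$.

For given $t$ and $y$, the set $\{s>0:te^{s/K}\le y/x\}$ is an interval. Call its endpoints $s_1\le s_2\le\infty$, taking them equal if it is empty. Put $W=K\log(\gamma/\gamma_0)$. By (2), $P_D(X>x,Y\le y)=f_0\bar H(x\gamma_0)A(y)$, where
$$A(y)=\int(\gamma_0/\gamma)^d\{\bar G(W+s_1)-\bar G(W+s_2)\}\,\mathrm dt.\tag{11}$$
Replacing $\bar G(s)$ by $e^{-\kappa s/K}$ turns (11) into $\int(\gamma_0/\gamma)^{\kappa+d}F_\kappa(t,y/x)\,\mathrm dt$. By (7), the total mass of the latter is of order $w$.

This replacement changes $\bar G(s)$ by at most $C(\chi+|\kappa/K-1|)(1+s)^{-d}$. Since $a\log a\ge a-1$, we have
$$(\gamma/\gamma_0)(1+W)\ge1+K(\gamma/\gamma_0-1).$$
By (7), $A$ therefore changes by at most $C(\chi+|\kappa/K-1|)w$. Inequality (9) concludes the proof.

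We have also shown that $p\asymp w\bar H(x\gamma_0)$. By (8), $|\log w|=O(\log K)$. Under Assumption 3, $-\log\bar H(r)\sim k(r)/\beta$, and so $\log(1/p)\sim K/\beta$. □

**Lemma 2.** *Let Assumption 2 hold. Let $D,D'$ be convex bodies with the origin in their interiors, such that $\delta(z)=\log(\|z\|_{D'}/\|z\|_D)$ satisfies $|\delta|\le1$. Then the total variation distance between $P_D^{\otimes n}$ and $P_{D'}^{\otimes n}$ is at most $C\{nE_D\delta^2(Z)\}^{1/2}$.*

**Proof.** Let $\varrho$ be the density of $\log R$. Put $a=\{g(\|\cdot\|_D)/|D|\}^{1/2}$ and $a'=\{g(\|\cdot\|_{D'})/|D|\}^{1/2}$. The function $\delta$ depends only on the direction. Polar coordinates and Assumption 2 give
$$\|a-a'\|_2^2=E_D\int\Big\{\sqrt{\varrho(s)}-e^{-d\delta(Z)/2}\sqrt{\varrho(s+\delta(Z))}\Big\}^2\mathrm ds\le CE_D\delta^2(Z).$$
The square root of the density of $P_{D'}$ is $a'/\|a'\|_2$. It lies within $2\|a-a'\|_2$ of the unit vector $a$. Finally, the total variation distance between the product measures is at most $\sqrt n$ times this Hellinger distance. □

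We combine Lemma 2 with Le Cam's inequality
$$\max\{\mathcal R_n(\hat\theta,D),\mathcal R_n(\hat\theta,D')\}\ge\tfrac12\|\theta_D-\theta_{D'}\|\,\{1-\mathrm{TV}(P_D^{\otimes n},P_{D'}^{\otimes n})\}.\tag{12}$$
It follows by integrating the triangle inequality against the minimum of the two sample densities.

**Proof of Theorem 1.** *The alternatives.* We cut the cap by two oppositely tilted hyperplanes. Fix $b\ge1$, to be chosen, and take $x$ so large that $K\ge2b$. Let $\ell_s$ be the length of the projection of $J_s$ on the first axis. Let $u_0$ be the left endpoint of the projection of $J_{2b}$. Define
$$L_+(t)=b+b(t_1-u_0)/\ell_{2b},\qquad L_-=3b-L_+,\qquad h_\pm=(L_\pm-V)_+.$$
On $J_{2b}$ we have $b\le L_\pm\le2b$. The convex function $V-L_\pm$ is negative at $t^*$ and nonnegative on $\partial J_{2b}$, hence nonnegative outside $J_{2b}$. Thus $h_\pm$ vanishes outside $J_{2b}$, and $0\le h_\pm\le2b$.

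Let $\lambda_\pm\ge0$ with $\lambda=\lambda_++\lambda_-\le1$. The function
$$\tilde V=V+\lambda_+h_++\lambda_-h_-$$
is a convex combination of $V$, $\max(V,L_+)$ and $\max(V,L_-)$, so it is convex. Put $\tilde\gamma=\gamma_0(1+\tilde V/K)$.

Consider the function equal to $u\tilde\gamma(y/u)$ for $u>0$ and to $\|(u,y)\|_D$ for $u\le0$. It is convex on $\{u>0\}$, and it equals $\|\cdot\|_D$ outside the closed cone over $J_{2b}$. It is therefore continuous, and locally convex away from the origin, hence convex. It is the gauge of a convex body $\tilde D$ with
$$(1+2b\lambda/K)^{-1}D\subset\tilde D\subset D.$$
Lemma 2 and (7) give, with a constant $C_b$ that also depends on $b$,
$$\mathrm{TV}(P_D^{\otimes n},P_{\tilde D}^{\otimes n})\le C_b\lambda/\varepsilon_n.\tag{13}$$

*Their excess probabilities.* It suffices to consider $y=(xz,\infty,\dots,\infty)$ with $z\in\mathbb R$. Write $F(t_1)=P(t_1e^{S/K}\le z)$, a nonincreasing function. For any $u<u'$ in $[-2M^2,2M^2]$, one can choose $z$ so that
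$$F(u)-F(u')\ge1-\exp\{-K(u'-u)/(2M^2)\}.\tag{14}$$
Indeed, if $u'>0$, the choice $z=u'$ gives the difference $1-(u_+/u')^K$. If $u'\le0$, the choice $z=u$ gives $1-(u'/u)^K$.

We have $\theta_{\tilde D}=\tilde A/\tilde A(\infty)$, where $\tilde A$ is given by (11) with $\tilde\gamma$ in place of $\gamma$ and with the same $\gamma_0$, $K$ and $G$. Below, $o(\cdot)$ refers to $x\to\infty$ with $b$ fixed, uniformly in $D$, $\lambda_\pm$ and $z$. Note that
$$\sup_{s\ge0}\,(1+s)^d\,|(1+s/K)^{-K-d}-e^{-s}|\to0.$$
Since $\tilde V\ge V$, the argument of Lemma 1 yields
$$\tilde A(y)=\int e^{-\tilde V}F\,\mathrm dt+o(w).\tag{15}$$
The same holds for $\tilde A(\infty)$, with $F=1$.

*Part* (i). Let $\lambda\le1/(2b)$, $\lambda_+=\sigma\lambda$ and $\lambda_-=(1-\sigma)\lambda$, where $0\le\sigma\le1$. Then $V\le\tilde V\le V+1$. Differentiate the integral defining $\tilde A$ with respect to $\sigma$. Only $J_{2b}$ contributes, and (10) gives
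$$\partial_\sigma\tilde A(y)=-\lambda\Big\{\int(h_+-h_-)e^{-\tilde V}F\,\mathrm dt+o(w)\Big\}.$$
Together with (15), this shows that
$$\partial_\sigma\theta_{\tilde D}(x,y)=-\lambda\{\operatorname{Cov}(h_+-h_-,F)+o(1)\}.\tag{16}$$
The covariance is taken under the law $\tilde\pi$ with density proportional to $e^{-\tilde V}$. Its normalizing constant is of order $w$, uniformly in $b$.

Let $\Lambda$ be $L_+-L_-$ truncated to $[-b,b]$. It is a nondecreasing function of $t_1$, and it equals $h_+-h_-$ on $J_b$. By (7), $\tilde\pi(J_b^c)\le Cb^qe^{-b}$. Replacing $h_+-h_-$ by $\Lambda$ thus changes the covariance by at most $Cb^{q+1}e^{-b}$.

Let $u<u'$ trisect the projection of $J_1$. We use three facts.

- By (6), $\ell_{2b}\le2b\ell_1$, so $\Lambda(u')-\Lambda(u)\ge1/3$.
- By (8) and (14), $F(u)-F(u')\ge c$ for a suitable $z$, which does not depend on $\sigma$.
- Each of $\{t_1\le u\}$ and $\{t_1\ge u'\}$ contains a homothetic copy of $J_1$ of ratio $1/3$ lying in $J_1$. Each therefore has $\tilde\pi$-mass at least $c$.

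For independent $T,T'$ with law $\tilde\pi$,
$$-\operatorname{Cov}(\Lambda,F)=\tfrac12E\big[\{\Lambda(T_1')-\Lambda(T_1)\}\{F(T_1)-F(T_1')\}\big],$$
and the integrand is nonnegative. Hence $-\operatorname{Cov}(\Lambda,F)\ge c_1$, where $c_1>0$ does not depend on $b$.

Choose $b$, and then $x_0$, so that (16) is at least $c_1\lambda/2$. One of the two bodies corresponding to $\sigma=0$ and $\sigma=1$, call it $D'$, then satisfies $\|\theta_{D'}-\theta_D\|\ge c_1\lambda/4$. Take $\lambda=\min\{1/(2b),\varepsilon_n/(2C_b)\}$ and apply (12) and (13).

*Part* (ii). Let $D_\pm$ correspond to $V_\pm=\max(V,L_\pm)$, and let $u<u'$ now trisect the projection of $J_b$. We regard $L_+$ as a function of $t_1$. By (6) and the bound $L_+(u)\le2b$,
$$\int_{t_1>u}e^{-V_+}\mathrm dt\le e^{-L_+(u)}|J_{2b}|+\int_{V>2b}e^{-V}\mathrm dt\le Ce^{-L_+(u)}|J_b|.$$
The set $J_b\cap\{t_1\le u-\ell_b/6\}$ has volume at least $6^{-q}|J_b|$. On this set $V_+=L_+\le L_+(u)-b/12$, because $\ell_{2b}\le2\ell_b$.

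So the law proportional to $e^{-V_+}$ gives mass at most $Ce^{-b/12}$ to $\{t_1>u\}$. Symmetrically, the law proportional to $e^{-V_-}$ gives mass at most $Ce^{-b/12}$ to $\{t_1<u'\}$. By (8), $K(u'-u)\ge cb$. Hence (14) and (15) give
$$\|\theta_{D_+}-\theta_{D_-}\|\ge1-Ce^{-cb}-o(1).$$
By (13), the two sample laws are within $2C_b/\varepsilon_n$ in total variation. Choose $b$ large, then $L\ge2b$ large, and apply (12). □

**Proof of Theorem 2.** We may assume that the estimators take values in $[0,1]$. For fixed $n$, Lemma 2 shows that $P_D$ depends continuously on $D$ in total variation. Then $\theta_D(x_n,\cdot)$ and the risk are continuous in $D$ as well. The sets
$$\mathcal F_j=\{D\text{ rotund}:\mathcal R_n(\hat\theta_n,D)\le1/2-1/j\text{ for all }n\ge j\}$$
are therefore closed. By Baire's theorem, it suffices to show that they have empty interior.

Fix a rotund $D$; constants may now depend on it. The Hessian of $\gamma$ at $t^*$ is positive definite, and we denote its inverse by $\Sigma$. Put $b_n=n^{-1/(q+4)}$. By Assumption 3, $K\asymp k(x_n)$, so $b_n\sqrt K\to\infty$. Choose positive $a_n\to0$ with $a_nb_n\sqrt K\to\infty$. Let $\zeta$ be smooth and compactly supported, with $\zeta(t)=t_1$ for $|t|\le1$. Define
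$$\gamma_\pm(t)=\gamma(t)\pm a_nb_n^2\,\zeta\{(t-t^*)/b_n\}.$$
The corresponding homogeneous functions tend to the gauge of $D$ in $C^2(S^{d-1})$. For large $n$ they are thus the gauges of rotund bodies $D_\pm$. By Lemma 2, the two sample laws are within $Ca_n(nb_n^{q+4})^{1/2}=Ca_n$ in total variation.

By the inverse function theorem, the equation $\nabla\gamma(t)=\mp a_nb_ne_1$ has a solution
$$t_\pm=t^*\mp a_nb_n\{\Sigma e_1+o(1)\}.$$
It lies within $b_n$ of $t^*$, so it is a critical point, and hence the minimizer, of $\gamma_\pm$.

The values $K_\pm$ of $K$ for $D_\pm$ are equivalent to $K$. The Hessians of $\gamma_\pm$ are uniformly positive definite near $t^*$. The set $J_1$ for $D_\pm$ therefore lies within $CK^{-1/2}$ of $t_\pm$. By (6) and (7), a variable with the law $\pi_{K_\pm}$ associated with $D_\pm$ equals $t_\pm+O_P(K^{-1/2})$.

Since $\Sigma_{11}>0$ and $a_nb_n\sqrt K\to\infty$, Lemma 1 gives
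$$P_{D_+}(Y_1\le x_nt_1^*\mid X>x_n)\to1,\qquad P_{D_-}(Y_1\le x_nt_1^*\mid X>x_n)\to0,$$
where $Y_1$ is the first coordinate of $Y$. By (12), for large $n$ one of $D_\pm$ lies outside $\mathcal F_j$. Thus $D$ is not interior to $\mathcal F_j$. □

**Proof of Theorem 3.** Condition on the first subsample. The loss is at most $1$, so we may assume that $|\hat K/K-1|\le1/4$ and that $\varepsilon_n$ is below a small constant. Then $K/2\le\kappa\le2K$, $|\kappa-\hat K|\le d$ and $v/w\asymp\varepsilon_n^2$. We use $V$ and $J_s$ with this value of $\kappa$.

Each function $F_\kappa(\cdot,z)$ is a mixture of indicators of orthants $\{t\le z'\}$. By Lemma 1, it is enough to bound the expected Kolmogorov distance between $\sum\omega_j\delta_{t_j}/\sum\omega_j$ and $\pi_\kappa$ by $C(\varepsilon_n+\varepsilon_n^{2/q})$.

*The cells are small compared with the cap.* By John's theorem, there are a point $t^\circ$ and a Euclidean norm $|\cdot|_*$ such that
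$$\{|t-t^\circ|_*\le1\}\subset J_1\subset\{|t-t^\circ|_*\le q\}.$$
By (6),
$$|t-t^\circ|_*\le q+2qV(t).\tag{17}$$
Let $\Delta$ be the diameter of the cells in this norm. We claim that
$$E\min(1,\Delta)\le C\varepsilon_n^{2/q}.\tag{18}$$
For $q=1$ this is immediate.

In general, let $\mathcal E_i=\{|t-t^\circ|_*\le2^i\}$, so that $|\mathcal E_i|\asymp2^{iq}w$. Give $B\in\mathcal B$ the type $(i,l)$, where $i\ge0$ is the least integer with $B\subset\mathcal E_i$, and the integer $l\ge0$ satisfies
$$2^{-l-1}<|B|/|\mathcal E_i|\le2^{-l}.$$

Suppose $i\ge1$, and shrink $B$ by the factor $1/4$ about its point farthest from $t^\circ$. The result lies at distance at least $2^{i-2}$ from $t^\circ$. By (17), the mean of $V$ over $B$ is therefore at least $c2^i-C$. This bound is trivial for $i=0$. On $\Omega$ the ratio $V/\kappa$ is bounded, so $f/f_0=(1+V/\kappa)^{-d}\le1-cV/\kappa$. With $\mu(B)=\int_Bf$, we obtain
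$$\kappa\Big\{\frac{\mu(B)}{f_0|B|}-1\Big\}\le C-c2^i.\tag{19}$$

We use the following standard inequality. Consider a countable VC class of subsets of a set $\mathcal E$. Suppose each has probability at most $\sigma^2$, and that $\mathcal E$ has probability at most $a\sigma^2$, with $a\ge1$. Then, for $\tau>0$, with probability at least $1-e^{-\tau}$,
$$\sup_B|\mu_N(B)-\mu(B)|\le C\{\sigma\sqrt{U/N}+U/N\},\qquad U=1+\log a+\tau,$$
where $C$ depends only on the VC dimension. This is the local maximal inequality ([10, Theorem 3.1], or [6, Corollary 5.1]) combined with Talagrand's inequality [4].

Parallelepipeds form a VC class. Apply the inequality to each type, with $\mathcal E=\mathcal E_i$, $\sigma^2=f_02^{-l}|\mathcal E_i|$ and $a=2^l$, and with $\tau+i+l+1$ in place of $\tau$. Recall that $N|B|\ge\kappa^2$. By a union bound, with probability at least $1-e^{-\tau}$, every $B\in\mathcal B$ satisfies
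$$\kappa\frac{|\mu_N(B)-\mu(B)|}{f_0|B|}\le C\Big\{\sqrt{1+i+l+\tau}+\frac{1+i+l+\tau}\kappa\Big\}\le C+\frac{i+l+\tau}{10}.\tag{20}$$
The last step holds if $x_0$, and hence $\kappa$, is large enough.

Up to a term independent of $B$, the logarithm of (3) is
$$\Gamma(B)=\log\frac{|B|}w+\kappa\log\frac{\mu_N(B)}{f_0|B|}.$$
When (20) holds, (19) and the inequality $\log a\le a-1$ give
$$\Gamma(B)\le C+(iq-l)\log2-c2^i+\frac{i+l+\tau}{10}\le C-\frac l2+\frac\tau{10}.$$

Since $\varepsilon_n$ is small, $\mathcal B$ contains some $B^\circ\subset J_1$ with $|B^\circ|\asymp w$. By Chebyshev's inequality, the event
$$\mathcal G=\{\mu_N(B^\circ)\ge(1-1/\kappa)\mu(B^\circ)\}$$
has probability at least $1-C\varepsilon_n^2$. On $\mathcal G$ we have $\Gamma(\hat B)\ge\Gamma(B^\circ)-\log2\ge-C$.

The type $(\hat\imath,\hat l)$ of $\hat B$ thus satisfies $P(\mathcal G,\ \hat l>C+\tau/5)\le e^{-\tau}$ for all $\tau>0$. Hence $E[2^{\hat l}1_{\mathcal G}]\le C$. Finally,
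$$\Delta\le2^{\hat\imath+1}(v/|\hat B|)^{1/q}\le C2^{\hat l/q}\varepsilon_n^{2/q},$$
which proves (18).

*Bias.* Condition also on the second subsample, and assume $\Delta\le1$. Since $P(N'>N)\le2/N\le C\varepsilon_n^2$, we may replace $\min(N',N)$ by $N'$. The $N_j$ are then independent Poisson variables. By the mean value theorem, their means are $\lambda_j=\kappa^2f(\xi_j)/2$ for some $\xi_j\in B_j$. Put
$$\lambda_*=\kappa^2f_0/2,\qquad\phi=(f/f_0)^m=(1+V/\kappa)^{-\kappa-d},$$
$$\Pi(z)=\int_{t\le z}\phi\,\mathrm dt,\qquad\hat\Pi(z)=v\lambda_*^{-m}\sum_{t_j\le z}\omega_j.$$
Then $\Pi(\infty)\asymp w$. Since $E\omega_j=\lambda_j^m$, we have $E\hat\Pi(z)=v\sum_{t_j\le z}\phi(\xi_j)$.

Write $\phi=\int1_{J_s}\,\nu(\mathrm ds)$, where $\nu$ has survival function $(1+s/\kappa)^{-\kappa-d}$. Note that $\int(1+s)^q\nu(\mathrm ds)\le C$. For fixed $s$, compare
$$v\,\#\{j:\xi_j\in J_s,\ t_j\le z\}\qquad\text{with}\qquad|J_s\cap\{t\le z\}|.$$
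A cell contributes to the difference only if it meets $\partial J_s$, or if it meets both $J_s$ and one of the $q$ hyperplanes bounding the orthant.

By (17), $J_s$ is a convex subset of a $|\cdot|_*$-ball of radius $q(1+2s)$. Surface area is monotone under inclusion of convex sets. The contributing cells therefore have total volume at most $C(1+s)^{q-1}\Delta w$. Integration against $\nu$ gives
$$\|E\hat\Pi-\Pi\|\le C\Delta w.\tag{21}$$

*Fluctuations.* For a Poisson variable,
$$E\omega_j^2=\sum_{i=0}^m\binom mi^2i!\,\lambda_j^{2m-i}\le\lambda_j^m(\lambda_j+m)^m\le C\lambda_*^{2m}\phi(\xi_j).$$
The last step uses $(1+m/\lambda_*)^m\le e^{m^2/\lambda_*}\le C$.

Orthants form a VC class and the $\omega_j$ are independent. Symmetrization and the entropy bound for Rademacher sums ([7]; [18, Sections 2.2, 2.3 and 2.6]) give
$$E\sup_z\Big|\sum_{t_j\le z}(\omega_j-E\omega_j)\Big|\le C\Big(\sum_jE\omega_j^2\Big)^{1/2}.$$
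By (21), $v\sum_j\phi(\xi_j)\le Cw$. Hence
$$E\|\hat\Pi-E\hat\Pi\|\le C\sqrt{vw}\le C\varepsilon_nw.\tag{22}$$
The theorem follows from (9), (18), (21) and (22). When all the weights vanish, the right-hand side of (9) equals $2$, so it still bounds the loss. □

**Proof of Corollary 1.** The lower bounds are given by Theorem 1(i). For the upper bounds, let $(1+1/K)^{-1}D\subset D'\subset D$, and mark the quantities attached to $D'$ with a prime. Then $D'\in\mathcal D_{2M}$ and $1\le\gamma_0'/\gamma_0\le1+1/K$.

The estimates of the hazard rate in the proof of Lemma 1 give $K'/K\to1$ uniformly. They give $K'/K=1+O(1/K)$ in case (ii). On $J_1$ we have $\gamma'\le(1+3/K)\gamma_0'$, so (6) gives $w'\ge cw$. Apply Theorem 3 on $\mathcal D_{2M}$, with the deterministic choice $\hat K=K$. In case (ii), $\chi'+1/K'\le C/K$, and $K\ge n^{1/4}$ implies $1/K\le C\varepsilon_n$. □

**Proof of Proposition 1.** All the statements below hold outside an event of probability at most $C/n$.

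There are $O(\sqrt N)$ cubes. Each count has mean $\sqrt Nf(\xi)$, for some $\xi$ in the cube. By Bernstein's inequality, all the counts lie within $N^{3/10}$ of their means. Compare the selected cube with the one containing $t^*$. Since $f$ is Lipschitz, we find that $n_0\asymp\sqrt N$, and that $\log(\gamma/\gamma_0)=O(n^{-c})$ on the selected cube.

The selection uses only directions. Given the directions, the selected radii are therefore independent with law $H$. By (2), they satisfy $\log X_i=\log(R_i/\gamma_0)+O(n^{-c})$.

Define $Q$ by $\bar H(\gamma_0e^{Q(s)})=e^{-s}$. Then
$$1/Q'(s)=k(\gamma_0e^{Q(s)})\sim\beta s.$$
The four ranks used in (5) are at least $cN^{1/4}$. By Bernstein's inequality again, the value of $-\log\bar H$ at the radius of rank $\lceil n_0e^{-s}\rceil$ is $s+O(N^{-1/9})$. Hence $\hat Q=Q+O(n^{-c})$ at the four points.

Take either value of $s$ in (5). Let $u$ be the midpoint of $[Q(s),Q(s+1)]$, and let $\ell\asymp1/\log n$ be its length. Assumption 3 gives
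$$1=\int_{Q(s)}^{Q(s+1)}k(\gamma_0e^a)\,\mathrm da=c_H\gamma_0^\beta e^{\beta u}\,\ell\,\{1+O(\ell^2)+O((\log n)^\eta)\}.$$
Since $\eta\ge-2$, both points (5) lie within $O((\log n)^\eta)$ of the line $u\mapsto\log(c_H\gamma_0^\beta)+\beta u$.

The distance between their abscissas tends to $(\log2)/\beta$. The distance from $\log x$ to either abscissa is at most $C\{1+|\log(K/\log n)|\}$. Finally, $\log K$ is within $O(K^\eta)$ of the value of the line at $\log x$. The bound follows by linear extrapolation. □

**Proof of Proposition 2.** For a centred ellipsoid,
$$\frac{\gamma(t)^2}{\gamma_0^2}=1+(t-\rho)^\top\Sigma^{-1}(t-\rho),\qquad\rho=\frac{EXY}{EX^2},\qquad\Sigma=\frac{EYY^\top}{EX^2}-\rho\rho^\top.$$
Thus $\pi_K$ is a Student law with $K+1$ degrees of freedom. Let $\Phi_\Sigma$ be the $N(0,\Sigma)$ distribution function. Lemma 1 gives
$$\sup_y\big|\theta_D(x,y)-\Phi_\Sigma\{\sqrt K(y/x-\rho)\}\big|\to0,\tag{23}$$
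uniformly over the centred ellipsoids in $\mathcal D_M$. Also $K\asymp k(x_n)$.

Suppose $k(x_n)=o(n)$. All moments of $R$ are finite, so the empirical versions of $\rho$ and $\Sigma$ are uniformly $\sqrt n$-consistent. Hence $\sqrt K(\hat\rho-\rho)\to0$ in probability. By Proposition 1, $\hat K/K\to1$ in probability. Substituting these estimates in (23) gives a uniformly consistent estimator.

Conversely, compare the unit ball with its image under the shear $(u,y)\mapsto(u,y+c_0n^{-1/2}ue_1)$. The two bodies have the same $K$ and $\Sigma$, and their values of $\rho$ differ by $c_0n^{-1/2}e_1$. For small $c_0$, Lemma 2 bounds the total variation distance between the sample laws by $1/2$. Along any subsequence on which $K/n$ stays away from zero, (23) shows that the two excess probabilities stay apart. Inequality (12) concludes the proof. □
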